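\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\norm}[1]{\|#1\|}

\title{\textbf{Private Bilevel Optimization\\ Without Trusting the Objective}}
\author{Claude}
\date{Autonomous unpublished manuscript}

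\begin{document}
\maketitle

\begin{abstract}
Clipped noisy gradient descent is differentially private for every loss, and needs regularity assumptions only in order to converge. We ask what such \emph{unconditional} privacy costs in bilevel optimization. Existing bilevel algorithms either pay polynomially for the lower-level dimension $d_y$, or are private only if the assumed smoothness and strong convexity actually hold. We give a polynomial-time first-order algorithm that is $(\epsilon,\delta)$-private for arbitrary objectives. On regular instances with $n$ records and $d_x$ upper-level variables, it reaches hypergradient norm $\tO((\sqrt{d_x}/\epsilon n)^{1/2})$, regardless of $d_y$. The exponent $1/2$ is optimal: up to an $n^{o(1)}$ factor, every unconditionally private algorithm with polynomially many queries incurs $\min\{\sqrt{d_y}/\epsilon n,\,1/\sqrt{\epsilon n}\}$. This bound is tight for tuning a single hyperparameter, where trusting the assumptions would allow $\tO(1/\epsilon n)$. Our main tool is an efficient private certificate for the sensitivity of a subsampled black-box computation.
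\end{abstract}

\section{Introduction}

Given a dataset $S=(\xi_1,\dots,\xi_n)\in\Xi^n$, the bilevel empirical risk minimization problem is
\begin{equation}\label{eq:BO}\tag{BO}
\min_{x\in\X}~F_S(x):=f_S(x,y^*(x)),\qquad y^*(x)\in\arg\min_{y\in\R^{d_y}}g_S(x,y),
\end{equation}
where $\X\subseteq\R^{d_x}$, and $f_S,g_S$ are the averages over $S$ of losses $f(x,y;\xi)$ and $g(x,y;\xi)$. Typically $y$ is a large model and $x$ is a much smaller vector of hyperparameters. When $g_S$ is smooth and strongly convex in $y$, the \emph{hypergradient} is \cite{GW18}
\begin{equation}\label{eq:hyper}
\nabla F_S(x)=\nabla_xf_S-\nabla^2_{xy}g_S\,[\nabla^2_{yy}g_S]^{-1}\nabla_yf_S,\qquad\text{evaluated at }(x,y^*(x)).
\end{equation}

Two approaches are known for making the hypergradient small under central differential privacy (DP) \cite{DMNS06}. Kornowski \cite{Kor24} observed that $y^*(x)$ leaks the data to the upper level, and therefore solved each lower-level problem privately. His first-order algorithm attains
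\[
\tO\Big(\big(\sqrt{d_x}/\epsilon n\big)^{1/2}+\big(\sqrt{d_y}/\epsilon n\big)^{1/3}\Big).
\]
Lowy and Liu \cite{LL25} removed the second term with a second-order algorithm. They solve the lower level without noise, prove that \eqref{eq:hyper} has sensitivity $O(1/n)$, and perturb only the hypergradient.

The two approaches also offer different kinds of privacy. The first touches the data only through noisy averages of per-record vectors. If these vectors are clipped, as in DP-SGD \cite{ACG16}, it is private whatever $f$ and $g$ are. In the second, the sensitivity bound is deduced from strong convexity and Hessian smoothness. Clipping does not enforce these properties, and they are rarely known to hold for the models being tuned. When they fail, privacy can fail with them (Section~\ref{sec:warm}). This suggests the following question:
\begin{center}
\emph{Is the dependence on $d_y$ the price of a privacy guarantee that holds for every objective?}
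\end{center}

\subsection{Our contributions}

Call an algorithm \emph{unconditionally} private if it is DP for all $f$ and $g$, including those that violate the assumptions of its convergence analysis. We show that the price of this requirement grows with $d_y$ only until $d_y\approx\epsilon n$, where it levels off at $1/\sqrt{\epsilon n}$.

\begin{itemize}[leftmargin=*]
\item \textbf{Unconditionally private algorithm (Theorem~\ref{thm:main}):} We give a polynomial-time first-order algorithm that is unconditionally $(\epsilon,\delta)$-DP and, on regular instances, finds a point with (projected) hypergradient norm
\[
\tO\Big(\big(\sqrt{d_x}/\epsilon n\big)^{1/2}\Big).
\]
Thus the rate of the efficient algorithm of \cite{LL25} requires neither Hessians nor trust in the objective.

\item \textbf{Certifying sensitivity (Lemma~\ref{lem:certify} and Proposition~\ref{prop:release}):} The algorithm rests on a general procedure for privatizing adaptively chosen vector-valued black boxes. It evaluates them on subsamples of size $\widetilde\Theta(\epsilon n)$, regardless of the output dimension and, up to logarithms, of the number of rounds. It then adds the noise that would be appropriate if their claimed stability were known to hold.

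\item \textbf{Lower bound (Theorem~\ref{thm:lower}):} Every unconditionally private algorithm that makes $n^{o(\log n)}$ queries, to derivatives of any order, has worst-case hypergradient norm at least
\[
n^{-o(1)}\cdot\min\big\{\sqrt{d_y}/\epsilon n,~1/\sqrt{\epsilon n}\big\}.
\]
Hence the exponent $1/2$ cannot be improved in any bound that is free of $d_y$.

\item \textbf{Application to tuning one hyperparameter (Section~\ref{sec:app}):} For $d_x=1$ we match the lower bound for all $d_y$. Algorithms that trust the objective attain $\tO(1/\epsilon n)$ here, so the two notions of privacy are polynomially separated.
\end{itemize}

\subsection{Related work}

The closest works are \cite{Kor24,LL25}. Besides their efficient algorithm, Lowy and Liu obtain the bounds $\tO(\sqrt{d_x}/(\epsilon n)^{3/4})$ and $\tO(d_x/\epsilon n)$, whose privacy also relies on regularity. Our lower bound shows that these have no unconditionally private counterparts with polynomially many queries. Asi, Duchi and Talwar \cite{ADT25} privately certify the curvature of M-estimation problems, given known bounds on the derivatives of the loss.

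Privacy for untrusted functions goes back to sample-and-aggregate \cite{NRS07} and Lipschitz filters \cite{JR13}. Applied directly to hypergradients, sample-and-aggregate with blocks of size $b$ has bias of order $b^{-1/2}$ and enforces sensitivity of order $\sqrt b/n$, which leads to the exponent $1/3$. The evaluators of \cite{KL23,LRSS25} are accurate whenever the function is stable under deletions; see \cite{AAS26} for high-dimensional outputs. Linder et al.\ \cite{LRSS25} show that this type of guarantee takes superpolynomially many evaluations in general. Steinke and Steinke \cite{SS25} trade subsample size against the number of evaluations for real-valued statistics, using covering designs and hitting sets. Our lower bound borrows from \cite{LRSS25,SS25} the strategy of gluing well-behaved functions together and applying group privacy. In our setting the queries are arbitrary points of $\R^{d_y}$ rather than subsets of the data, and the glued pieces must be smooth.

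Our certificate follows the propose-test-release paradigm \cite{DL09}, which Thakurta and Smith \cite{TS13} combined with subsampling for discrete outputs. Using a linear program as a stable proxy for the distance to well-behaved inputs is an idea from graph privacy \cite{BBDS13}. The hypergradient estimator we certify combines joint lower-level and adjoint updates \cite{DAVM22} with gradient differences \cite{KKWN23,YXJ23}, and its stability analysis is in the spirit of \cite{HRS16}. The outer loop and output rule are taken from \cite{Kor24}.

\section{Preliminaries}

\paragraph{Notation and terminology.}
We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean or operator norm, $\B(z,r)$ for a closed ball, and $\Proj$ for Euclidean projection. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz, and $\ell$-Hessian-smooth if its Hessian is. The notation $\tO$ hides logarithmic factors, none of which involves $d_y$. Throughout, $\epsilon\in(0,1]$ and $\delta,\gamma\in(0,1/2]$. The standard facts we use are stated in Appendix~\ref{app:facts}.

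\paragraph{Differential privacy.}
Datasets are neighbors if they differ in one record. An algorithm $\A$ is $(\epsilon,\delta)$-DP if $\Pr[\A(S)\in E]\le e^\epsilon\Pr[\A(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. Our algorithms receive $S$ and public parameters, and access the losses through an oracle. We indicate this by writing $\A^{f,g}$.

\begin{definition}
An oracle algorithm $\A$ is \emph{unconditionally $(\epsilon,\delta)$-DP} if $S\mapsto\A^{f,g}(S)$ is $(\epsilon,\delta)$-DP for every pair of losses $f,g$ for which the oracle is defined.
\end{definition}

\paragraph{Gradient mapping.}
The set $\X$ is public, closed and convex. We measure stationarity by $\G_{F,\eta}(x):=\frac1\eta(x-\Proj_\X(x-\eta\nabla F(x)))$. It equals $\nabla F(x)$ when $\X=\R^{d_x}$, and its norm is at most $\norm{\nabla F(x)}$ for all $x\in\X$.

\paragraph{Hitting sets.}
A set \emph{hits} a family of nonempty sets if it intersects each of them. The \emph{fractional hitting number} of the family is the least $\sum_iw_i$ over weights $w\ge0$ that give every member total weight at least $1$. It is the value of a linear program. The \emph{greedy hitting set} repeatedly takes the element that lies in the most members not yet hit, breaking ties by index.

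\subsection{Setting}

The public parameters $\ell,\mu_g,\Delta_F$, $x_0\in\X$ and $y_0\in\R^{d_y}$ represent a claim about the instance. We use this claim for utility only.

\begin{assumption}\label{ass}
The following hold for the dataset $S$ at hand:
\begin{enumerate}[label=\roman*.]
\item $F_S(x_0)-\inf_\X F_S\le\Delta_F$;
\item for all $\xi\in S$, $f(\cdot,\cdot;\xi)$ is $\ell$-Lipschitz and $\ell$-smooth;
\item for all $\xi\in S$, $g(\cdot,\cdot;\xi)$ is $\ell$-smooth and $\ell$-Hessian-smooth, and $\norm{\nabla_yg(x,y_0;\xi)}\le\ell$ for all $x\in\X$;
\item for all $x\in\X$, $g_S(x,\cdot)$ is $\mu_g$-strongly convex.
\end{enumerate}
\end{assumption}

Smoothness is imposed on each record as in \cite{LL25}, whereas \cite{Kor24} imposes part of it only on the averages. Strong convexity is imposed only on the average, as in \cite{Kor24}. Put $\kappa:=\ell/\mu_g\ge1$. Under Assumption~\ref{ass} the map $y^*$ is $\kappa$-Lipschitz, and \eqref{eq:hyper} gives that $\norm{\nabla F_S}\le 2\ell\kappa$ and that $F_S$ is $L$-smooth on $\X$ with $L:=8\ell\kappa^3$ (cf.\ \cite[Lemma 2.2]{GW18}). We fix $\eta:=1/(2L)$.

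\section{Warm up: A wrong assumption can expose a record}\label{sec:warm}

We first illustrate what can go wrong when noise is calibrated to a sensitivity bound derived from regularity.

\begin{example}
Let $\Xi=\X=[-1,1]$, $d_y=1$, and
\[
f(x,y;\xi)=xy,\qquad g(x,y;\xi)=(y^2-1)^2-\xi y .
\]
For $S=(1,0,\dots,0)$ the lower level has a unique minimizer $y^*>1$. For the neighbor $S'=(-1,0,\dots,0)$ the minimizer is $-y^*$. The hypergradient equals the minimizer, so $\nabla F_S-\nabla F_{S'}>2$ everywhere. Noise that vanishes as $n\to\infty$ therefore leaves the first record exposed.
\end{example}

In both datasets the second derivative of the lower level at its solution exceeds $8$, so inspecting the curvature there raises no alarm. Clipping the per-record terms of the hypergradient does not help either, because all $n$ of them change sign together. The algorithm below instead tests whether the computation as a whole depends heavily on individual records, and sets those records aside.

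\section{Algorithm for unconditionally private bilevel ERM}\label{sec:alg}

Our method is Algorithm~\ref{alg:main}. It uses the hypergradient estimator in Algorithm~\ref{alg:est} only through the generic procedure in Algorithm~\ref{alg:cert}.

\begin{theorem}\label{thm:main}
There is a parameter assignment under which Algorithm~\ref{alg:main} is unconditionally $(\epsilon,\delta)$-DP, makes $\mathrm{poly}(n,\log\frac1\delta,\Delta_F/\ell)$ gradient queries, and runs in time polynomial in these quantities and $d_x,d_y$, given projections onto $\X$. If Assumption~\ref{ass} holds, then with probability at least $1-\gamma$,
\[
\norm{\G_{F_S,\eta}(x_{\rm out})}=\tO\bigg(K_1\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2}\bigg),
\qquad K_1=\Delta_F^{1/4}\ell^{3/4}\kappa^{11/4}+\ell\kappa^{9/2}.
\]
\end{theorem}

\begin{remark}
The polynomial running time has high degree, and the powers of $\kappa$ are larger than in \cite{Kor24,LL25}. We have optimized neither.
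\end{remark}

The algorithms operate on \emph{strings} $Z\in(\Xi\cup\{\star\})^N$, where $\star$ denotes a blank. Given a function $h$ from strings to $\B(0,R)\subset\R^d$ and a tolerance $\tau\ge R/n$, we call $Z$ \emph{unstable} if blanking some single entry changes $h(Z)$ by more than $\tau$, and \emph{stable} otherwise. For a number of rounds $T$, we set
\begin{equation}\label{eq:params}
\begin{gathered}
k=2+\frac4\epsilon\ln\frac6{\delta\gamma},\qquad \zeta=\frac{\delta}{12T},\qquad \theta=\frac1{26n^3},\qquad M=\Big\lceil\frac{n+\ln(1/\zeta)}{\theta^2}\Big\rceil,\qquad \Lambda=1+2\ln M,\\
N=\Big\lfloor\frac{n}{k\Lambda}\Big\rfloor,\qquad p=\frac1{6\Lambda^2},\qquad \Gamma=\frac{2N\tau}{n},\qquad \sigma=\frac{4\Gamma\sqrt{T\ln(2/\delta)}}{\epsilon}.
\end{gathered}
\end{equation}
Thus $N=\widetilde\Theta(\epsilon n)$ and $1/p=\tO(1)$. We assume $N\ge1$, and dispose of degenerate cases in Section~\ref{sec:pfmain}. A \emph{$p$-subset} of $[N]$ contains each position independently with probability $p$. For the bilevel problem we further set
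\begin{equation}\label{eq:params2}
J=\lceil2\kappa\ln n\rceil,\qquad b=\Big\lfloor\frac N{J+1}\Big\rfloor,\qquad R=2\ell\kappa,\qquad\tau=\frac{20\ell\kappa^3}{pb}.
\end{equation}
For fixed $x$ and $u=(y,v)\in\R^{d_y}\times\R^{d_y}$, the estimator uses the per-record vectors
\begin{align*}
\phi^0(u;\xi)&:=\nabla_yg(x,y;\xi),\\
(\phi^x,\phi^y)(u;\xi)&:=\nabla f(x,y;\xi)+n\big(\nabla g(x,y+v/n;\xi)-\nabla g(x,y;\xi)\big).
\end{align*}

\begin{algorithm}[ht]
\caption{Unconditionally DP Bilevel}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State $(a_t,\nu_t)=\textsc{Certify}(h_{x_t},S)$, with fresh randomness
\State $\tilde a_t=a_t+\mathcal N(0,\sigma^2I)$
\State $x_{t+1}=\Proj_\X(x_t-\eta\tilde a_t)$
\EndFor
\State \textbf{if} $\max_t\nu_t+\mathrm{Laplace}(2/\epsilon)>k/2$ \textbf{then} abort and output $x_0$
\State \textbf{else} output $x_{\rm out}=x_t$ for the $t<T$ that minimizes $\norm{x_{t+1}-x_t}$
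\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Certify}(h,S)$}\label{alg:cert}
\begin{algorithmic}[1]
\For{each \emph{shard} $m=1,\dots,M$}
\State Draw $I^m_1,\dots,I^m_N$ independently and uniformly from $[n]$
\State For $B\subseteq[N]$, let $Z^m[B]$ have $j$th entry $\xi_{I^m_j}$ if $j\in B$, and $\star$ otherwise
\State Draw independent $p$-subsets $A^m,B^m_1,\dots,B^m_M$ of $[N]$
\State Let $\mathcal B^m$ consist of those $B^m_l$ for which $Z^m[B^m_l]$ is unstable
\State Let $K^m\subseteq[N]$ be the greedy hitting set of $\mathcal B^m$
\EndFor
\State $a=\frac1M\sum_{m=1}^Mh(Z^m[A^m\setminus K^m])$
\State $\nu=$ fractional hitting number of the sets $\{I^m_j:j\in B\}\subseteq[n]$, over all $m\in[M]$, $B\in\mathcal B^m$
\State \textbf{Output:} $(a,\nu)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{One-pass hypergradient estimator $h_x(Z)$}\label{alg:est}
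\begin{algorithmic}[1]
\State Cut the first $(J+1)b$ entries of $Z$ into $J+1$ consecutive batches of length $b$
\State For $\phi\in\{\phi^0,\phi^x,\phi^y\}$, let $\hat\phi_j(u)=\frac1{pb}\sum_\xi\phi(u;\xi)$, summing over the non-blank entries of batch $j$
\State $u_0=(y_0,v_0)$ with $v_0=0$
\For{$j=1,\dots,J$}
\State $y_j=\Proj_{\B(y_0,\kappa)}\big(y_{j-1}-\hat\phi^0_j(u_{j-1})/\ell\big)$
\State $v_j=\Proj_{\B(0,\kappa)}\big(v_{j-1}-\hat\phi^y_j(u_{j-1})/\ell\big)$, and $u_j=(y_j,v_j)$
\EndFor
\State \textbf{Output:} $\Proj_{\B(0,R)}\big(\hat\phi^x_{J+1}(u_J)\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis overview}

It is easy to check whether deleting one record changes a computation by much. The outcome of this check cannot be used directly, because one record may flip it. The usual remedy is to compute how many records must be deleted to reach a stable region, but a direct search ranges over $n^{\Omega(\log(1/\delta)/\epsilon)}$ subsets.

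We avoid the search by working with sparse random subsamples. Such a subsample misses any given small set of records with constant probability. One polynomial-size collection of subsamples therefore tests all small deletions at once. If a few records hit all the unstable subsamples that we saw, then instability is rare after deleting them, and it remains rare after deleting a few more. This connects the estimates on two neighboring datasets through a short chain of harmless deletions. The fractional hitting number witnesses that a few records suffice, and it has sensitivity one.

The test must tolerate about $k\approx1/\epsilon$ offending records, and deleting them globally would cost a factor $k$ in sensitivity. This is the reason for shards. A typical shard contains only logarithmically many offenders and chooses its own deletions, and each record appears in about an $N/n$ fraction of the shards.

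Let $\mathcal D_S$ be the law of a string with independent entries, each blank with probability $1-p$ and a uniform record of $S$ otherwise.

\begin{lemma}\label{lem:certify}
Fix any function $h$ from strings to $\B(0,R)$, any $\tau\ge R/n$, and neighbors $S,S'$. Let $(a,\nu)$ and $(a',\nu')$ be the outputs of Algorithm~\ref{alg:cert} on $S$ and $S'$ with the same randomness.
\begin{enumerate}[label=(\roman*)]
\item It always holds that $|\nu-\nu'|\le1$.
\item The probability that both $\max\{\nu,\nu'\}\le k$ and $\norm{a-a'}>\Gamma$ is at most $\zeta$.
\item Suppose that with probability at least $1-\zeta'$, a string $Z\sim\mathcal D_S$ is stable and $\norm{h(Z)-w}\le\beta$, for a fixed vector $w$. Then $\nu=0$ and $\norm{a-w}\le\beta$ with probability at least $1-M(M+1)\zeta'$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) assume nothing about $h$. Moreover, a single noisy test at the end covers all $T$ rounds.

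\begin{proposition}\label{prop:release}
Run lines 2 and 3 of Algorithm~\ref{alg:main} for $T$ rounds with arbitrary functions from strings to $\B(0,R)$, each determined by the preceding answers $\tilde a_0,\dots,\tilde a_{t-1}$. Release $\perp$ if the test in line 6 aborts, and $(\tilde a_t)_{t<T}$ otherwise. This mechanism is $(\epsilon,\delta)$-DP.
\end{proposition}

Regularity enters only in showing that the estimator passes the test. Because each inner step uses a fresh batch, we need contraction only along directions that are fixed before that batch is drawn. This is why $d_y$ does not appear.

\begin{lemma}\label{lem:est}
Suppose Assumption~\ref{ass} holds and $b\ge1$. Fix $x\in\X$ and $\zeta'\in(0,1)$, and suppose that
\[
\varrho:=\frac2p\sqrt{\frac2b\ln\frac{2(N+1)(2J+1)}{\zeta'}}\le\frac1{4\kappa}.
\]
Then with probability at least $1-\zeta'$, a string $Z\sim\mathcal D_S$ is stable for $h_x$, and $\norm{h_x(Z)-\nabla F_S(x)}\le30\ell\kappa^4\varrho$.
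\end{lemma}

Together, these statements answer $T$ adaptive hypergradient queries with error of order $\sqrt{d_xT}/\epsilon n+1/\sqrt{\epsilon n}$. The first term is what the Gaussian mechanism pays when the sensitivity is trusted. The second is the entire cost of not trusting it. Taking $T\approx\epsilon n/\sqrt{d_x}$ gives Theorem~\ref{thm:main}.

\section{Lower bound}

We now show that the additional term is unavoidable. A \emph{local query} to $f$ at a point may return anything that is determined by $f$ on arbitrarily small neighborhoods of that point, such as all its derivatives. The hard instances use the lower level from the leakage example of \cite{Kor24},
\begin{equation}\label{eq:mean}
g(x,y;\xi)=\tfrac12\norm{y-\xi}^2,\qquad\Xi=\B(0,1)\subset\R^{d_y},
\end{equation}
so that $y^*$ is the mean of the data. The algorithm may know $g$, and $f$ will not depend on $\xi$.

\begin{theorem}\label{thm:lower}
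There are absolute constants $c>0$ and $\ell_0\ge1$ for which the following holds. Let $\X\supseteq\B(0,1)$, $\epsilon\in[1/n,1]$ and $Q\ge3$. Let $q\in[1,\ln Q]$ be an integer with $\delta\le\epsilon e^{-2q}/20$. Let $\A$ make at most $Q$ local queries, and be $(\epsilon,\delta)$-DP for the lower level \eqref{eq:mean} and every infinitely differentiable $f$. Suppose that whenever Assumption~\ref{ass} holds with $\ell=\ell_0$, $\mu_g=\Delta_F=1$ and $(x_0,y_0)=0$, its output satisfies $\norm{\G_{F_S,\eta}(x_{\rm out})}\le\alpha$ with probability at least $0.9$. Then
\[
\alpha\ge\frac{c\,e^{-q/d_x}\,Q^{-1/(2q)}}{\ln Q}\cdot\min\Big\{\frac{\sqrt{d_y}}{\epsilon n},~\frac1{\sqrt{\epsilon n}}\Big\}.
\]
\end{theorem}

\begin{remark}\label{rem:lower}
Suppose $\delta\le n^{-2}$ and $n$ is large. If $Q=n^{o(\log n)}$, then $q=\lfloor\sqrt{\ln Q}\rfloor$ is admissible, and the prefactor is $e^{-O(\sqrt{\ln Q})}=n^{-o(1)}$ even for $d_x=1$. If $n\le Q\le\mathrm{poly}(n)$ and $d_x\ge\ln n$, then $q=\lfloor\frac14\ln n\rfloor$ makes the prefactor $\Omega(1/\log n)$.
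\end{remark}

The proof hides the solution in the behavior of $f$ near the mean. A query that comes this close to the mean must correlate with most records, while it cannot correlate with random records that the algorithm has never seen. An irregular $f$ can thus infer from the query which records are absent, and respond like a regular objective whose solution reveals them.

\section{Application: tuning a single hyperparameter}\label{sec:app}

Consider one hyperparameter in an interval, such as the regularization weight studied in \cite{Kor24}. In this case our bounds meet for every model dimension.

\begin{corollary}\label{cor:one}
Let $\X=[-1,1]$ and treat $\ell,\kappa$ as constants. There is an unconditionally $(\epsilon,\delta)$-DP polynomial-time first-order algorithm that, under Assumption~\ref{ass}, satisfies with probability at least $1-\gamma$
\[
|\G_{F_S,\eta}(x_{\rm out})|=\tO\bigg(\min\Big\{\frac{\sqrt{d_y}}{\epsilon n},~\frac1{\sqrt{\epsilon n}}\Big\}\bigg).
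\]
For $\delta=n^{-2}$, $\gamma=0.1$, $\epsilon\ge1/n$ and the regularity constants of Theorem~\ref{thm:lower}, this is optimal up to an $n^{o(1)}$ factor among unconditionally private algorithms with polynomially many queries.
\end{corollary}

Thus privatizing the lower-level iterates, as proposed in \cite{Kor24}, is the right strategy when $d_y\le\epsilon n$. For larger models, it is better to keep them hidden and certify their stability.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:certify}}

Let $S$ and $S'$ differ at index $i$, and mark the objects computed from $S'$ with primes. An unstable string has a non-blank entry, so all the sets to be hit are nonempty.

For (i), a string that does not use index $i$ is the same in both runs. The two families in line 9 therefore have the same members among the sets that avoid $i$. Adding weight $1$ at $i$ turns a fractional hitting set of either family into one of the other.

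For (iii), each of the $M(M+1)$ strings $Z^m[A^m]$ and $Z^m[B^m_l]$ has law $\mathcal D_S$. If all of them are stable and accurate, then $\nu=0$, every $K^m$ is empty, and $a$ is an average of points of $\B(w,\beta)$.

It remains to prove (ii). Define
\begin{gather*}
P^m:=\{j:I^m_j=i\},\qquad E^m:=K^m\cup K'^m\cup P^m,\\
X^m:=\norm{h(Z^m[A^m\setminus K^m])-h(Z'^m[A^m\setminus K'^m])}\in[0,2R].
\end{gather*}
Call shard $m$ \emph{light} if $|E^m|\le3\Lambda^2$.

\paragraph{Step 1: Small certificates force most shards to be light.}
Fix $H\subseteq[n]$ with $|H|\le k\Lambda$, and let $c^m_H:=|\{j:I^m_j\in H\}|$. This is a binomial variable with mean at most $Nk\Lambda/n\le1$. Hence $\E e^{c_H^m}\le e^{e-1}$, and
\[
\Pr[c^m_H>\Lambda]\le e^{e-1-\Lambda}=e^{e-2}/M^2\le\theta.
\]
By Hoeffding's inequality and a union bound, the following holds except with probability $2^ne^{-2M\theta^2}$:
\begin{equation}\label{eq:design}
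\text{for every $H$ with $|H|\le k\Lambda$, at most $2\theta M$ shards have $c^m_H>\Lambda$.}
\end{equation}
Assume \eqref{eq:design} and $\max\{\nu,\nu'\}\le k$. The family in line 9 has at most $M^2$ members, so by Fact~\ref{f:greedy} it is hit by some $H$ with $|H|\le k\Lambda$. For each $m$, the set $\{j:I^m_j\in H\}$ hits $\mathcal B^m$, and a second use of Fact~\ref{f:greedy} gives $|K^m|\le\Lambda c_H^m$. Thus $|K^m|\le\Lambda^2$ for all but $2\theta M$ shards. The same holds for $K'^m$. Applying \eqref{eq:design} to $\{i\}$ gives $|P^m|\le\Lambda$ for all but $2\theta M$ shards. Altogether, at most $6\theta M$ shards are not light.

\paragraph{Step 2: Light shards contribute little in expectation.}
This step does not condition on the events of Step 1. Fix a shard and drop the superscript $m$. Condition on the indices $I_1,\dots,I_N$. For $U\subseteq[N]$ and a fresh $p$-subset $B$, let
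\[
\beta(U):=\Pr\big[Z[B]\text{ is unstable and }B\cap U=\emptyset\big].
\]
Note that $\beta$ is nonincreasing under inclusion. A fixed $U$ with $\beta(U)>\theta$ hits $\mathcal B$ with probability at most $(1-\theta)^M$. Since $K$ hits $\mathcal B$,
\[
\Pr[\beta(K)>\theta]\le2^Ne^{-\theta M}\le2^ne^{-n/\theta}\le\theta.
\]
Likewise $\Pr[\beta'(K')>\theta]\le\theta$.

Now condition also on $B_1,\dots,B_M$, and suppose that $\beta(K),\beta'(K')\le\theta$ and that the shard is light. The set $A$ is still a fresh $p$-subset. Take a chain $K=U_0\subset U_1\subset\dots\subset U_r=E$ that adds one position at a time, so $r\le n$. The set $A\setminus U_l$ is distributed as a $p$-subset conditioned on avoiding $U_l$. The conditioning event has probability at least $1-p|E|\ge1/2$, so
\[
\Pr\big[Z[A\setminus U_l]\text{ is unstable}\big]\le2\beta(U_l)\le2\theta.
\]
If these strings are stable for all $l<r$, then each step of the chain changes $h$ by at most $\tau$, and only the steps that remove an element of $A$ change it at all. Hence, except with probability $2n\theta$,
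\[
\norm{h(Z[A\setminus K])-h(Z[A\setminus E])}\le\tau|A\cap E|.
\]
The same argument applies to $Z'$ and $K'$. Since $P\subseteq E$, we have $Z[A\setminus E]=Z'[A\setminus E]$. The conditional expectation of $X$ is therefore at most
\[
2\tau p|E|+2R\cdot4n\theta\le\tau+8Rn\theta.
\]

If $P=\emptyset$, then the shard is processed identically in both runs and $X=0$. As $\Pr[P\ne\emptyset]\le N/n$, removing the conditioning gives
\begin{equation}\label{eq:light}
\E\big[X\cdot\mathbf 1\{\text{light}\}\big]\le\frac{N\tau}n+8Rn\theta+2R\cdot2\theta\le\frac{N\tau}n+12Rn\theta.
\end{equation}

\paragraph{Step 3: Averaging.}
The variables $X^m\mathbf 1\{m\text{ is light}\}$ are independent and identically distributed in $[0,2R]$. Their average exceeds the bound \eqref{eq:light} by more than $2R\theta$ with probability at most $e^{-2M\theta^2}$. Outside this event, if \eqref{eq:design} holds and $\max\{\nu,\nu'\}\le k$, then
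\[
\norm{a-a'}\le\frac1M\sum_mX^m\le\frac{N\tau}n+12Rn\theta+2R\theta+2R\cdot6\theta\le\frac{N\tau}n+\frac R{n^2}\le\Gamma.
\]
The last step uses $R\le n\tau$ and $N\ge1$. The excluded events have total probability at most $(2^n+1)e^{-2M\theta^2}\le\zeta$. \qed

\subsection{Proof of Proposition~\ref{prop:release}}

Fix neighbors $S,S'$. Let the history of a run consist of the random choices made by \textsc{Certify} and the noisy answers. Given the history before round $t$ and that round's random choices, let $(a_t,\nu_t)$ and $(a'_t,\nu'_t)$ be the values that \textsc{Certify} would return on $S$ and on $S'$.

Define a \emph{hybrid} run that behaves like the run on $S'$, with one exception. Whenever $\norm{a_t-a'_t}>\Gamma$, it centers the Gaussian at $a_t$ instead of $a'_t$. Call this a substitution.

We first compare the run on $S$ with the hybrid. On identical histories their Gaussian centers differ by at most $\Gamma$ in every round. By Lemma~\ref{lem:certify}(i), their test statistics $\max_t\nu_t$ and $\max_t\nu'_t$ differ by at most $1$. Fact~\ref{f:comp} gives, for every set $O$ of outputs,
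\[
\Pr\nolimits_S[O]\le e^\epsilon\Pr\nolimits_{\rm hybrid}[O]+\delta/2.
\]

Next, couple the hybrid with the run on $S'$ by sharing all randomness. They coincide unless a substitution occurs. In each round, the function passed to \textsc{Certify} is fixed before that round's random choices are made. Hence the event of Lemma~\ref{lem:certify}(ii) occurs in some round with probability at most $T\zeta$. If it never occurs, then the first substitution has $\max\{\nu_t,\nu'_t\}>k$, and so $\nu'_t>k-1$ in both runs. Both runs then output $\perp$, unless the Laplace variable is below $1-k/2$. The latter has probability $\frac12e^{-\epsilon(k-2)/4}\le\delta/12$.

The coupled outputs thus differ with probability at most $T\zeta+\delta/12=\delta/6$, and
\[
\Pr\nolimits_S[O]\le e^\epsilon\big(\Pr\nolimits_{S'}[O]+\delta/6\big)+\delta/2\le e^\epsilon\Pr\nolimits_{S'}[O]+\delta.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{sec:pfest}

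Let $\mathcal U:=\B(y_0,\kappa)\times\B(0,\kappa)$ and $\norm{(y,v)}_*:=4\kappa^2\norm y+\norm v$. The projections in Algorithm~\ref{alg:est} are nonexpansive in this norm. For $u,u'\in\mathcal U$ and $\xi\in S$, Assumption~\ref{ass} gives
\begin{equation}\label{eq:phi}
\begin{aligned}
\norm{\phi(u;\xi)}&\le2\ell\kappa&&\text{for }\phi\in\{\phi^0,\phi^x,\phi^y\},\\
\norm{\phi^0(u;\xi)-\phi^0(u';\xi)}&\le\ell\norm{y-y'},\\
\norm{\phi(u;\xi)-\phi(u';\xi)}&\le2\ell\kappa\norm{y-y'}+\ell\norm{v-v'}\le\ell\norm{u-u'}_*&&\text{for }\phi\in\{\phi^x,\phi^y\}.
\end{aligned}
\end{equation}
For the last line, the $y$-derivative of $n(\nabla g(x,y+v/n;\xi)-\nabla g(x,y;\xi))$ has norm at most $\ell\norm v\le\ell\kappa$ by Hessian smoothness, and its $v$-derivative has norm at most $\ell$.

\paragraph{The mean update contracts.}
Write $\phi_S$ for the average over $S$, and let $\Psi(u):=u-(\phi^0_S(u),\phi^y_S(u))/\ell$. Both diagonal blocks of the Jacobian of $\Psi$ have the form $I-\nabla^2_{yy}g_S/\ell$, so their norms are at most $1-1/\kappa$. The $y$-component of $\Psi$ does not depend on $v$, and its $v$-component is $2\kappa$-Lipschitz in $y$. Therefore, on $\mathcal U$,
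\begin{equation}\label{eq:contract}
\norm{\Psi(u)-\Psi(u')}_*\le\Big(1-\frac1\kappa\Big)\norm{u-u'}_*+2\kappa\norm{y-y'}\le\Big(1-\frac1{2\kappa}\Big)\norm{u-u'}_*.
\end{equation}
Let $u^*=(y^*(x),v^*)$, where $v^*=-[\nabla^2_{yy}g_S]^{-1}\nabla_yf_S$ at $(x,y^*(x))$. Strong convexity gives $\norm{y^*(x)-y_0}\le\kappa$ and $\norm{v^*}\le\kappa$, so $u^*\in\mathcal U$. We have $\phi_S^0(u^*)=0$, and by \eqref{eq:hyper} and Taylor's theorem,
\begin{equation}\label{eq:taylor}
\norm{(\phi^x_S,\phi^y_S)(u^*)-(\nabla F_S(x),0)}\le\ell\kappa^2/(2n).
\end{equation}

\paragraph{Concentration.}
Let $\chi$ be a vector-valued function on $S$ with $\norm\chi\le C$, where $\chi$ and $C$ are determined by the batches before batch $j$. Conditionally on those batches, $\hat\chi_j$ is an average of $b$ independent vectors with mean $\chi_S$ and norm at most $C/p$. By Fact~\ref{f:conc},
\begin{equation}\label{eq:conc}
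\norm{\hat\chi_j-\chi_S}\le C\varrho
\end{equation}
except with probability $\zeta'/((N+1)(2J+1))$. We use \eqref{eq:conc} $2J+1$ times for accuracy, and at most $2J+1$ times for each of the $N$ positions. All these uses succeed with probability at least $1-\zeta'$.

\paragraph{Accuracy.}
Apply \eqref{eq:conc} with $C=2\ell\kappa$ to the batch estimates computed by Algorithm~\ref{alg:est}. Before projection, step $j$ then differs from $\Psi(u_{j-1})$ by at most $(4\kappa^2+1)2\kappa\varrho\le10\kappa^3\varrho$ in $\norm\cdot_*$. Using \eqref{eq:contract}, \eqref{eq:taylor} and $\varrho\ge1/n$,
\[
\norm{u_j-u^*}_*\le\Big(1-\frac1{2\kappa}\Big)\norm{u_{j-1}-u^*}_*+11\kappa^3\varrho.
\]
Since $\norm{u_0-u^*}_*\le5\kappa^3$ and $J\ge2\kappa\ln n$, we obtain $\norm{u_J-u^*}_*\le5\kappa^3/n+22\kappa^4\varrho\le27\kappa^4\varrho$. Consequently,
\[
\norm{\hat\phi^x_{J+1}(u_J)-\nabla F_S(x)}\le2\ell\kappa\varrho+27\ell\kappa^4\varrho+\frac{\ell\kappa^2}{2n}\le30\ell\kappa^4\varrho.
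\]
The final projection does not increase this error, because $\norm{\nabla F_S(x)}\le R$.

\paragraph{Stability.}
Fix a position, and let $u'_j$ be the iterates obtained after blanking it. If it is unused, nothing changes. If it lies in batch $J+1$, the output changes by at most $2\ell\kappa/(pb)\le\tau$.

Suppose it lies in batch $j_0\le J$. The iterates agree before step $j_0$, and \eqref{eq:phi} gives $\norm{u_{j_0}-u'_{j_0}}_*\le10\kappa^3/(pb)$. For $j>j_0$, the pair $(u_{j-1},u'_{j-1})$ is determined by the earlier batches. We may therefore apply \eqref{eq:conc} to the differences $\phi(u_{j-1};\cdot)-\phi(u'_{j-1};\cdot)$, with $C$ given by \eqref{eq:phi}. For $j_0<j\le J$ this yields
\[
\norm{u_j-u'_j}_*\le\Big(1-\frac1{2\kappa}+2\varrho\Big)\norm{u_{j-1}-u'_{j-1}}_*\le\norm{u_{j-1}-u'_{j-1}}_*.
\]
For $j=J+1$ it shows that the outputs differ by at most $(1+\varrho)\ell\norm{u_J-u'_J}_*\le20\ell\kappa^3/(pb)=\tau$. \qed

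\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Use \eqref{eq:params} and \eqref{eq:params2} with
\[
T=\Big\lceil\frac{\sqrt{L\Delta_F}\;\epsilon n}{\ell\kappa^4\sqrt{d_x}}\Big\rceil,\qquad\zeta'=\frac\gamma{3TM(M+1)}.
\]
If $b=0$ or $\varrho>1/(4\kappa)$, output $x_0$ without reading the data. These conditions depend only on public parameters and imply $\epsilon n=\tO(\kappa^3)$, in which case the claim follows from $\norm{\nabla F_S}\le2\ell\kappa$. From now on assume that neither holds.

For arbitrary losses, $h_x$ is a deterministic function from strings to $\B(0,R)$, and $\tau\ge R/n$. Each $x_t$ is a function of the earlier answers, and the output is a function of the release in Proposition~\ref{prop:release}. This proves unconditional privacy. Each round evaluates $h_{x_t}$ at most $M^2(N+1)+M$ times, at $O(N)$ gradient queries each. It also computes $M$ greedy hitting sets and solves one linear program with $n$ variables and at most $M^2$ constraints. This proves the complexity claims.

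Now suppose that Assumption~\ref{ass} holds. The randomness of round $t$ is independent of $x_t$. By Lemmas~\ref{lem:est} and~\ref{lem:certify}(iii), with probability at least $1-\gamma/3$, all rounds have $\nu_t=0$ and $\norm{a_t-\nabla F_S(x_t)}\le30\ell\kappa^4\varrho$. The Laplace variable exceeds $k/2$ with probability less than $\gamma/3$. All Gaussian vectors have norm at most $\sigma(\sqrt{d_x}+\sqrt{2\ln(3T/\gamma)})$, except with probability $\gamma/3$. Since $\varrho=\tO(\sqrt{\kappa/\epsilon n})$ and $\Gamma=\tO(\ell\kappa^4/n)$, with probability at least $1-\gamma$ the algorithm does not abort and
\begin{equation}\label{eq:oracle}
\max_{t<T}\norm{\tilde a_t-\nabla F_S(x_t)}\le\beta,\qquad\text{where }\beta=\tO\Big(\frac{\ell\kappa^4\sqrt{d_xT}}{\epsilon n}+\frac{\ell\kappa^{9/2}}{\sqrt{\epsilon n}}\Big).
\end{equation}
This derivation is valid for any $T$ and any rule that chooses $x_t$ from the earlier answers.

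We finish with the inexact descent argument of \cite{Kor24}. Let $\alpha:=\max\{4\beta,\sqrt{32L\Delta_F/T}\}$ and $\rho_t:=(x_t-x_{t+1})/\eta$. Optimality of the projection gives $\langle\tilde a_t,\rho_t\rangle\ge\norm{\rho_t}^2$. By smoothness and $L\eta=1/2$,
\[
F_S(x_{t+1})\le F_S(x_t)-\eta\Big(\frac34\norm{\rho_t}^2-\frac\alpha4\norm{\rho_t}\Big).
\]
If $\norm{\rho_t}>\alpha/2$ for all $t$, then the total decrease exceeds $T\eta\alpha^2/16\ge\Delta_F$, which is impossible. The selected iterate therefore has $\norm{\rho_t}\le\alpha/2$. As projections are nonexpansive, $\norm{\G_{F_S,\eta}(x_{\rm out})}\le\alpha/2+\beta\le\alpha$. Substituting $T$ gives
\[
\alpha=\tO\bigg(\Delta_F^{1/4}\ell^{3/4}\kappa^{11/4}\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2}+\frac{\ell\kappa^4\sqrt{d_x}}{\epsilon n}+\frac{\ell\kappa^{9/2}}{\sqrt{\epsilon n}}\bigg).
\]
This implies the theorem when $\sqrt{d_x}\le\epsilon n$. Otherwise the theorem follows from $\norm{\nabla F_S}\le2\ell\kappa$. \qed

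\subsection{Proof of Theorem~\ref{thm:lower}}

Let $W(z):=\sqrt{1+\norm z^2}$. For $r\in(0,1]$ and $a\in\B(0,1)$, consider $F(x)=r^2W(x/r-a)$. Its gradient is $(x-ra)/W(x/r-a)$. Since $\eta\le1$, a gradient step from $x\in\X$ stays on the segment between $x$ and $ra$, so $\G_{F,\eta}=\nabla F$ on $\X$. In particular, for $\lambda\in(0,1]$,
\begin{equation}\label{eq:locate}
\norm{\G_{F,\eta}(x)}<r\lambda/3\quad\Longrightarrow\quad\norm{x/r-a}<\lambda/2.
\end{equation}
By Fact~\ref{f:group} and the bound on $\delta$, whenever $S$ and $S'$ differ in at most $j/\epsilon$ records with $1\le j\le q$, every infinitely differentiable $f$ and every event $O$ satisfy
\begin{equation}\label{eq:group}
\Pr[\A^f(S)\in O]\le e^j\Pr[\A^f(S')\in O]+0.05.
\end{equation}
Set
\[
\omega:=\frac{\lfloor1/\epsilon\rfloor}n,\qquad V:=\lceil2e^q\rceil,\qquad\pi:=(20QV)^{-1/q},\qquad D:=\Big\lfloor\min\Big\{\epsilon n,\frac{d_y}{256\ln(20Qq)}\Big\}\Big\rfloor.
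\]
Then $1/(2\epsilon n)\le\omega\le1$, $V\le3e^q$, and $Q^{-1/q}/(60e)\le\pi\le1$.

\paragraph{The case $\pi D<16q$.}
Here $\pi(D+1)\le17q$, so $Q^{-1/q}\min\{\epsilon n,d_y\}=O(\ln^2Q)$. It therefore suffices to show $\alpha\ge\omega/3$. Take $f(x,y)=W(x-y^{(1)}e_1)$, where $y^{(1)}$ is the first coordinate of $y$. Compare the all-zero dataset with the one in which $\lfloor1/\epsilon\rfloor$ records equal $e_1$ and the rest are zero. Both satisfy Assumption~\ref{ass} for a suitable $\ell_0$, with hyperobjectives $W(x)$ and $W(x-\omega e_1)$. If $\alpha<\omega/3$, their sets of acceptable outputs are disjoint by \eqref{eq:locate}. Then \eqref{eq:group} with $j=1$ gives $0.9\le0.1e+0.05$, which is false.

From now on assume $\pi D\ge16q$, and put
\[
r:=\frac\omega4\sqrt{\pi D},\qquad\lambda:=V^{-1/d_x}\ge e^{-q/d_x}/3.
\]
Note that $r\le1$ because $\omega D\le1$. We will show that $\alpha\ge r\lambda/3$, which implies the theorem. Suppose to the contrary that $\alpha<r\lambda/3$.

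\paragraph{The datasets.}
Draw a uniformly random orthonormal system $u_1,\dots,u_D\in\R^{d_y}$. Independently, draw independent uniform $q$-element subsets $G_1,\dots,G_V$ of $[D]$. Let $S_0$ contain $\lfloor1/\epsilon\rfloor$ copies of each $u_i$, padded with zeros to size $n$. For $s\in[V]$, obtain $S_s$ by replacing all copies of $u_i$, $i\in G_s$, with zeros. Then $S_s$ and $S_0$ differ in at most $q/\epsilon$ records. Their means satisfy
\[
\mu_0=\omega\sum_{i=1}^Du_i,\qquad\norm{\mu_s-\mu_0}=\omega\sqrt q\le r.
\]

\paragraph{The regular objectives.}
Fix $a_1,\dots,a_V\in\B(0,1)\subset\R^{d_x}$ with pairwise distances at least $\lambda$. They exist because a maximal $\lambda$-separated subset of the ball is a $\lambda$-cover, and so has at least $\lambda^{-d_x}=V$ points. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Define
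\[
\psi_s(y):=\chi\big(\norm{y-\mu_s}^2/r^2\big),\qquad f_s(x,y):=r^2W\big(x/r-\psi_s(y)a_s\big).
\]
Each $f_s$ is $r^2$ times a function of $(x/r,(y-\mu_s)/r)$ whose first two derivatives are bounded by absolute constants. Thus $f_s$ is $\ell_0$-Lipschitz and $\ell_0$-smooth for a suitable $\ell_0$. On $S_s$ its hyperobjective is $r^2W(x/r-a_s)$, and Assumption~\ref{ass} holds. By \eqref{eq:locate}, the pairwise disjoint sets $O_s:=\{x:\norm{x/r-a_s}<\lambda/2\}$ satisfy
\begin{equation}\label{eq:correct}
\Pr[\A^{f_s}(S_s)\in O_s]\ge0.9.
\end{equation}

\paragraph{One objective that imitates them all.}
Define the $C^\infty$ functions
\[
\chi_s(y):=\prod_{i\in G_s}\chi\big(\langle y,u_i\rangle/\omega\big),\qquad
\bar f(x,y):=r^2W\Big(x/r-\sum_{s=1}^V\chi_s(y)\psi_s(y)a_s\Big).
\]
Fix $s\in[V]$. We claim that with probability at least $0.9$, over the construction and the coins of $\A$, the functions $\bar f$ and $f_s$ agree near every query of the run $\A^{f_s}(S_s)$.

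This run is determined by the coins, the set $G_s$ and the vectors $(u_i)_{i\notin G_s}$. Condition on these, so that its at most $Q$ queries are fixed. If a query has $\norm{y-\mu_0}>2r$, then all the $\psi_{s'}$ vanish near it and there is nothing to prove. Call the remaining queries \emph{close}. They satisfy $\norm y\le\omega\sqrt D+2r\le2\omega\sqrt D$.

First, each $u_i$ with $i\in G_s$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d_y/2$. For a fixed query with $\norm y\le2\omega\sqrt D$, Fact~\ref{f:conc} gives
\[
\Pr\big[\langle y,u_i\rangle\ge\omega/4\big]\le e^{-d_y/(256D)}\le\frac1{20Qq}.
\]
Hence, except with probability $0.05$, we have $\chi_s=1$ near every close query.

Second, condition further on all the vectors $u_i$. The sets $G_{s'}$ with $s'\ne s$ are still uniform. Since $\langle\mu_0,u_i\rangle=\omega$, Bessel's inequality shows that a close query has at most $(2r)^2/(\omega/2)^2=\pi D$ indices $i$ with $\langle y,u_i\rangle\le\omega/2$. The probability that $G_{s'}$ consists only of such indices is at most $\pi^q=1/(20QV)$. Otherwise $\chi_{s'}$ vanishes near the query. Hence, except with probability $0.05$, all $\chi_{s'}$ with $s'\ne s$ vanish near every close query. This proves the claim.

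\paragraph{Conclusion.}
On the event of the claim, the runs $\A^{\bar f}(S_s)$ and $\A^{f_s}(S_s)$ with the same coins coincide, by induction on the queries. With \eqref{eq:correct}, this gives $\Pr[\A^{\bar f}(S_s)\in O_s]\ge0.8$. The algorithm is private for each realization of $\bar f$. Averaging \eqref{eq:group} with $j=q$ over the construction, we get
\[
\Pr[\A^{\bar f}(S_0)\in O_s]\ge0.75\,e^{-q}\qquad\text{for every }s\in[V].
\]
These $V\ge2e^q$ events are disjoint, yet their probabilities sum to at least $1.5$. This is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:one}}

The lower bound is Remark~\ref{rem:lower}. For the upper bound, suppose we can estimate $F_S'$ within $\beta$ at $T=\lceil\log_2(2n)\rceil$ adaptively chosen points. Start from $[x_-,x_+]=[-1,1]$ and repeatedly query the midpoint. Move $x_-$ there if the estimate is negative, and move $x_+$ there otherwise. Throughout, either $x_-=-1$ or $F'_S(x_-)\le\beta$, and either $x_+=1$ or $F'_S(x_+)\ge-\beta$. At the end $x_+-x_-\le1/n$. The first invariant gives $\G_{F_S,\eta}(x_-)\le\beta$. The second gives $\G_{F_S,\eta}(x_-)\ge-\max\{1/(\eta n),\,\beta+L/n\}$. Thus $|\G_{F_S,\eta}(x_-)|\le\beta+2L/n$.

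Proposition~\ref{prop:release} and \eqref{eq:oracle} supply such estimates with $\beta=\tO(1/\sqrt{\epsilon n})$, outside the degenerate cases in which this bound is trivial.

Alternatively, run the iteration of Algorithm~\ref{alg:est} with each batch estimate replaced by a noisy average over all of $S$, after clipping the per-record vectors to norm $2\ell\kappa$. There are $T(2J+1)$ such averages, and each has sensitivity at most $4\ell\kappa/n$ for arbitrary losses. Gaussian noise calibrated by Fact~\ref{f:comp} makes the procedure unconditionally private. With probability $1-\gamma$, all noise vectors have norm at most $2\ell\kappa\varrho'$, where $1/n\le\varrho'=\tO(\sqrt{d_y}/\epsilon n)$. Under Assumption~\ref{ass} the clipping is inactive by \eqref{eq:phi}. The accuracy paragraph of Section~\ref{sec:pfest} then applies with $\varrho'$ in place of $\varrho$, and gives $\beta=\tO(\sqrt{d_y}/\epsilon n)$.

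We run whichever method has the smaller bound, a choice that depends only on public parameters. \qed

\section{Discussion}

We have shown that the privacy of an efficient bilevel algorithm need not depend on the regularity of the objective, and that the lower-level dimension can be avoided at the same time. The cost is an additive $\tO(1/\sqrt{\epsilon n})$ error in the hypergradient. For large models, polynomially many queries cannot reduce it by any power of $n$.

Several questions remain. Our lower bound determines the exponent of $\epsilon n$, but not the dependence on $d_x$ in Theorem~\ref{thm:main}. Its irregular instance violates the smoothness bound on $f$, so it leaves open the best rate when smoothness is trusted and only strong convexity is in doubt. We also do not know whether Theorem~\ref{thm:main} holds when smoothness of $f$ and Hessian smoothness of $g$ are assumed only on average, as in \cite{Kor24}. Finally, a practical version of \textsc{Certify} would need far fewer subsamples than our analysis uses.

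\appendix

\section{Auxiliary facts}\label{app:facts}

\begin{fact}[Composition \cite{BS16,DMNS06}]\label{f:comp}
Consider two processes with $T$ rounds. In each round, both draw coins from the same distribution and then a Gaussian vector with covariance $\sigma^2I$. Suppose that given identical histories and coins, the two means differ by at most $\Gamma$. If $\sigma\ge4\Gamma\sqrt{T\ln(2/\delta)}/\epsilon$, then the laws of the histories satisfy the $(\epsilon/2,\delta/2)$-DP inequality. If both then append a Laplace variable of scale $2/\epsilon$, with centers that differ by at most $1$ on identical histories, the resulting laws satisfy the $(\epsilon,\delta/2)$-DP inequality.
\end{fact}

Indeed, the Gaussian rounds are $\rho$-zero-concentrated with $\rho=T\Gamma^2/(2\sigma^2)$, and $\rho+2\sqrt{\rho\ln(2/\delta)}\le\epsilon/2$.

\begin{fact}[Group privacy]\label{f:group}
If $\A$ is $(\epsilon,\delta)$-DP and $S,S'$ differ in at most $j$ records, then $\Pr[\A(S)\in O]\le e^{j\epsilon}\Pr[\A(S')\in O]+je^{j\epsilon}\delta$ for every event $O$.
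\end{fact}

\begin{fact}[Greedy hitting sets \cite{Lov75}]\label{f:greedy}
If a family of at most $m\ge1$ nonempty sets has fractional hitting number $\nu$, then its greedy hitting set has at most $\nu(1+\ln m)$ elements.
\end{fact}

\begin{fact}[Concentration \cite{Pin94,Ball97}]\label{f:conc}
If $X_1,\dots,X_b$ are independent mean-zero Euclidean vectors of norm at most $C$, then $\Pr[\norm{\frac1b\sum_iX_i}>t]\le2e^{-bt^2/(2C^2)}$. If $u$ is uniform on the unit sphere of $\R^d$ and $\norm w\le1$, then $\Pr[\langle u,w\rangle\ge t]\le e^{-dt^2/2}$ for all $t>0$.
\end{fact}

\end{document}
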